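# On the Gardner volume for patterns with dependent coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We cut the $N$-dimensional sphere by $p\approx\alpha N$ i.i.d. half spaces with margin $k\ge0$. Their normals are centered and isotropic but may have dependent coordinates. Gardner's formula for the remaining volume is proved under two conditions: a weak law of large numbers for quadratic forms of a normal, and a lower bound on sparse positive combinations of the normals. Given the first condition, and below capacity, the second is necessary and sufficient for the formula to survive all displacements of the half spaces that are small in mean square. The first is necessary if the formula is to hold for all projections of rank at least $N/2$. In particular, the formula holds for all isotropic log-concave laws and all 6-wise independent unbiased signs, and it can fail for 5-wise independent signs.

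**Sur le volume de Gardner pour des motifs à coordonnées dépendantes**

**Résumé.** Nous démontrons la formule de Gardner, à marge $k\ge0$, pour des motifs i.i.d. centrés et isotropes, sous une condition sur les formes quadratiques et une condition sur les combinaisons positives creuses. Ces conditions caractérisent des versions stables de la formule. Le résultat couvre les lois log-concaves isotropes et les signes non biaisés indépendants six à six. L'indépendance cinq à cinq ne suffit pas.

## 1. Introduction

Let $S_N$ and $B_N$ be the sphere and the ball of radius $N^{1/2}$ in $\mathbf R^N$, and let $\sigma_N$ be the uniform probability measure on $S_N$. Take a random vector $\xi\in\mathbf R^N$, whose law depends on $N$, with
$$E\xi=0,\qquad E\xi\xi^T=I .$$
Let $x_1,\dots,x_p$ be independent copies of $x=N^{-1/2}\xi$. Here $N\to\infty$, possibly along a subsequence, and $p/N\to\alpha\in(0,\infty)$. For $\mathbf k\in\mathbf R^p$ put
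$$\Pi(\mathbf k)=\{J:(x_\mu,J)\ge k_\mu,\ \mu=1,\dots,p\},\qquad \Theta(\mathbf k)=\sigma_N(\Pi(\mathbf k)\cap S_N).$$
We write $\Pi(k)$ and $\Theta(k)$ when all the $k_\mu$ equal $k$. We ask for which laws of $\xi$ the volume $\Theta(k)$ has the same exponential order as for independent signs.

In the language of neural networks, $\Theta(k)$ is the fraction of couplings that store $p$ patterns with stability $k$. Let $g$ be a standard Gaussian variable and $H(t)=\mathbf P(g\ge t)$. Gardner [9] predicted the capacity $\alpha_c(k)=1/E(g+k)_+^2$ and, for $\alpha<\alpha_c(k)$, the exponent
$$G(\alpha,k)=\min_{0\le q<1}\Big[\alpha E\log H\Big(\frac{g\sqrt q+k}{\sqrt{1-q}}\Big)+\frac q{2(1-q)}+\frac12\log(1-q)\Big].\tag{1}$$
Shcherbina and Tirozzi [22,23] proved this for independent unbiased signs. We shall use the following part of their theorem:

**(ST)** *For such patterns, if $k>0$ and $\alpha<\alpha_c(k)$, then $N^{-1}\log\Theta(k)\to G(\alpha,k)$ in probability.*

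We replace the independence of the coordinates by two conditions. The first is
$$\omega_N:=\sup_{\|A\|\le1}E\big|(Ax,x)-N^{-1}\operatorname{tr}A\big|\to0,\tag{Q}$$
where $\|\cdot\|$ is the operator norm. To state the second, let $s_N(c)$ be the minimum of $|\sum_\mu\lambda_\mu x_\mu|$ over unit vectors $\lambda\in[0,\infty)^p$ with at most $cN$ nonzero coordinates. The condition is
$$\lim_{c\to0}\limsup_{N\to\infty}\mathbf P(s_N(c)<c)=0.\tag{R}$$

The roles of (Q) and (R) separate when the half spaces may be displaced slightly, in a way that depends on the patterns. Let $\Theta^+_\eta(k)$ and $\Theta_\eta^-(k)$ be the supremum and the infimum of $\Theta(\mathbf k)$ over all $\mathbf k$ with $\sum_\mu(k_\mu-k)^2<\eta^2N$. Thus $\Theta^-_\eta\le\Theta\le\Theta_\eta^+$. We write $Y_{N,\eta}\Rightarrow G$ if $\lim_{\eta\to0}\limsup_N\mathbf P(Y_{N,\eta}\notin O)=0$ for every neighborhood $O$ of $G$ in $[-\infty,\infty)$.

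**THEOREM 1.1.** – *Assume (Q) and let $k\ge0$.*

*(i) If $\alpha<\alpha_c(k)$, then $N^{-1}\log\Theta_\eta^+(k)\Rightarrow G(\alpha,k)$.*

*(ii) If $\alpha<\alpha_c(k)$, then $N^{-1}\log\Theta_\eta^-(k)\Rightarrow G(\alpha,k)$ if and only if (R) holds. In that case*
$$N^{-1}\log\Theta(k)\to G(\alpha,k)\quad\text{in probability}.\tag{2}$$

*(iii) If $\alpha\ge\alpha_c(k)$, then $N^{-1}\log\Theta_\eta^+(k)\Rightarrow-\infty$. If $k>0$ and $\alpha>\alpha_c(k)$, then $\Pi(k)\cap S_N$ is empty with probability tending to one.*

By bounded convergence, (2) gives the self-averaging of $N^{-1}\log\max\{\Theta(k),e^{-MN}\}$ and the convergence of its mean, for $M>|G(\alpha,k)|$. This is the form in which the theorem of [22] is stated.

**THEOREM 1.2.** – *Condition (Q) holds if and only if, for every sequence of nonrandom $n\times N$ matrices $U$ with orthonormal rows and $N/2\le n\le N$, the patterns $U\xi$ satisfy the conclusion of Theorem 1.1(i) in dimension $n$, for $k=1$ and all $\alpha<\alpha_c(1)$. Condition (Q) also follows if all these patterns satisfy (2) for the same $k$ and $\alpha$.*

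**COROLLARY 1.3.** – *In each of the following cases (Q) and (R) hold, so that (2) is valid for all $k\ge0$ and $\alpha<\alpha_c(k)$.*

*(a) The coordinates of $\xi$ are i.i.d., with a fixed law of mean $0$ and variance $1$.*

*(b) Condition (Q) holds, $\sup_N\sup_{|\theta|=1}E|(\xi,\theta)|^\beta<\infty$ for some $\beta>4$, and $N\,\mathbf P(|x|<c_0)\to0$ for some $c_0>0$.*

*(c) The centered isotropic vector $\xi$ is log-concave.*

*(d) The coordinates of $\xi$ are 6-wise independent unbiased signs.*

*(e) The coordinates of $\xi$ are the $N=\binom nd$ products of $d$ out of $n$ independent unbiased signs, with $d\ge1$ fixed.*

*On the other hand, there are 5-wise independent unbiased signs for which (Q) holds and (2) fails for all $k\ge0$ and $\alpha<\alpha_c(k)$. Hence $\beta=4$ is not allowed in (b), and $6$ cannot be lowered in (d).*

Case (e) describes a network with interactions of order $d$. We do not treat negative margins. The necessity of (R) concerns the stable formula in (ii), not (2) alone.

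## 2. Method and results

As in [22], we first replace the constraints by a convex Hamiltonian. Let $h(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. Fix $k\ge0$ and $L>0$ and put $u(s)=-Lh(k-s)$. This function is concave, nonpositive and $C^1$, with $0\le u'\le L$. Let $\gamma$ be the standard Gaussian measure on $\mathbf R^N$. Given vectors $y_1,\dots,y_n$, define
$$Z=\int_{B_N}e^{\sum_\mu u((y_\mu,J))}d\gamma(J),\qquad \langle f\rangle=Z^{-1}\int_{B_N}f\,e^{\sum_\mu u((y_\mu,J))}d\gamma(J).\tag{3}$$

We exchange our patterns for independent signs one at a time, so we need the law of the field $(y,J)$ of a new pattern $y$. No central limit theorem over the coordinates of $y$ is available. We therefore freeze $y$ and obtain the Gaussian law from the randomness of $J$. Write
$$J=(J-m)+(m-a)+a,\qquad m=\langle J\rangle,\quad a=Em.$$
Each of the first two terms admits an integration by parts in which $y$ enters through a quadratic form, and (Q) controls that form. The term $a$ turns out to be negligible, by concavity and centering.

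For Gaussian patterns, formula (1) is treated in Talagrand's book [26], and Stojnic [25] gave a short proof of the capacity. At $k=0$ the capacity for symmetric laws in general position goes back to Cover [8]. Recent papers find the free energy for bounded continuous potentials, with Gaussian or bi-orthogonally invariant disorder [19], and for smooth concave potentials with Gaussian disorder [5]. Universality for the Ising perceptron with independent subgaussian entries is proved in [18].

For dependent coordinates, the exchange of patterns was used in optimization problems in [12,16,17]. There the asymptotic normality of one-dimensional marginals is assumed, or derived from the structure of the data. The splitting of a prediction into a Gaussian part and a possibly non-Gaussian mean part appears in [27], for minimizers and concentrated data. Condition (Q) comes from the Marchenko–Pastur theorem [2,21], and Theorem 1.2 is modeled on Yaskov's converse to that theorem [28]. We know of no earlier proof of (2) for the classes (b)–(e).

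We now state the two general results behind Theorem 1.1. For $\kappa\in[1/N,1]$, call a random vector $y$ *$\kappa$-admissible* if
$$|y|\le2,\qquad Eyy^T\le I/N,\qquad \sqrt N|Ey|\le\kappa,\qquad\sup_{\|A\|\le1}E|(Ay,y)-N^{-1}\operatorname{tr}A|\le\kappa .$$

**THEOREM 2.1.** – *Fix $k$ and $L$. For each $N$ let $y_1,\dots,y_n,y$ be independent $\kappa_N$-admissible vectors, not necessarily identically distributed, with $n=O(N)$ and $\kappa_N\to0$. Suppose that*
$$q_N:=N^{-1}E|m-a|^2\to q,\qquad v_N:=N^{-1}E\langle|J-m|^2\rangle\to v .$$
*Then $|a|^2/N\to0$, the variable $(y,m)$ converges in law to $\mathcal N(0,q)$, and the Gibbs distribution of $(y,J-m)$ converges weakly in probability to $\mathcal N(0,v)$.*

For large $L$, the Gibbs measure will be carried by the set of approximate solutions
$$\Omega(k,\eta)=\Big\{J\in B_N:\sum_\mu(k-(x_\mu,J))_+^2\le\eta^2N\Big\}.$$
The return to exact solutions is a deterministic geometrical statement.

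**THEOREM 2.2.** – *For all $c,\delta\in(0,1)$ there is $\eta>0$ with the following property. If $N\ge1/c$, $p\le2N$, $s_N(c)\ge c$ and $\sum_\mu(|x_\mu|-1)_+^2\le\eta^2N$, then for every $k\ge0$*
$$\gamma\big(\Omega((1+\delta)k+2\delta,\eta)\big)\le e^{2\delta N}\,\Theta^-_\eta(k).$$

## 3. Proof of Theorem 2.1

In this section $\kappa=\kappa_N$, and $C$ denotes constants that depend only on $k$, $L$ and a bound on $n/N$. The Hilbert–Schmidt norm is $\|\cdot\|_2$, and $E_y$ is the average over $y$ alone. We put $u'_\mu=u'((y_\mu,J))$.

The Gibbs measure has a log-concave density with respect to $\gamma$. Hence [3,4]
$$\langle(f-\langle f\rangle)^2\rangle\le\langle|\nabla f|^2\rangle,\qquad\langle e^{f-\langle f\rangle}\rangle\le e^{\sup|\nabla f|^2/2}.\tag{4}$$
We also use an elementary fact. If $s\ge0$, $\varphi(0)=1$ and $\varphi'(t)=-st\varphi(t)+\epsilon(t)$, then
$$|\varphi(t)-e^{-st^2/2}|\le\Big|\int_0^t|\epsilon(t')|\,dt'\Big|.\tag{5}$$

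**LEMMA 3.1.** – *For every real matrix $A$,* $\ E_y|(Ay,y)-N^{-1}\operatorname{tr}A|\le3\sqrt{\kappa/N}\,\|A\|_2$.

*Proof.* We may take $A$ symmetric and nonzero. Its spectral part with eigenvalues in $[-T,T]$ contributes at most $T\kappa$. The remaining part has trace norm at most $\|A\|_2^2/T$. Since $Eyy^T\le I/N$, it contributes at most $2\|A\|_2^2/(TN)$. Take $T=\|A\|_2/\sqrt{\kappa N}$. ∎

The next lemma uses the Stein kernel of [7]. Pairing the Stein kernel of one vector with a quadratic form estimate for another is also the method of [15], where both vectors are log-concave.

**LEMMA 3.2.** – *Fix $y_1,\dots,y_n$ and let $\hat v=N^{-1}\langle|J-m|^2\rangle$. Then*
$$E_y\big|\langle e^{it(y,J-m)}\rangle-e^{-\hat vt^2/2}\big|\le C_t\sqrt\kappa .$$

*Proof.* Put $Y=J-m$. By (4), the functional $\nabla f\mapsto\langle Y_jf\rangle$ on gradients of smooth functions has norm at most $1$ in the $L^2$ space of the Gibbs measure. The Riesz theorem, applied for each $j$, gives a matrix function $\tau(J)$ with
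$$\langle Yf\rangle=\langle\tau\nabla f\rangle,\qquad\langle\|\tau\|_2^2\rangle\le N.$$
Let $\mathsf e=e^{it(y,Y)}$ and $\varphi(t)=\langle\mathsf e\rangle$. Taking $f=\mathsf e$ and $f=Y_j\mathsf e$, we get
$$\varphi'(t)=-t\langle(\tau y,y)\mathsf e\rangle,\qquad\langle|Y|^2\mathsf e\rangle=\langle\mathsf e\operatorname{tr}\tau\rangle+it\langle(Y,\tau y)\mathsf e\rangle .$$

We make three replacements in the first identity. By Lemma 3.1, replacing $(\tau y,y)$ by $N^{-1}\operatorname{tr}\tau$ has mean cost at most $3|t|\sqrt\kappa$. Since $E_y\langle|Y||\tau y|\rangle\le2\sqrt N$, the second identity lets us replace $N^{-1}\operatorname{tr}\tau$ by $|Y|^2/N$ at mean cost $2t^2/\sqrt N$. Finally, $|Y|^2/N$ has Gibbs variance at most $4/N$ by (4), so it can be replaced by $\hat v$.

Thus $E_y|\varphi'+\hat vt\varphi|\le C(1+t^2)\sqrt\kappa$, and (5) applies. ∎

Let $\langle\cdot\rangle_\mu$ be the Gibbs average with $y_\mu$ removed. Put $d_\mu=m-\langle J\rangle_\mu$ and $D=\sum_\mu d_\mu d_\mu^T$.

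**LEMMA 3.3.** – *We have $|d_\mu|\le C$ and $E\|D\|_2^2\le CN$. For smooth nonrandom $f$,*
$$\operatorname{Var}\langle f\rangle\le C\sqrt N\sup_{B_N}|\nabla f|^2.\tag{6}$$
*The variances of $\hat v$ and of $|m-a|^2/N$ are at most $C/\sqrt N$.*

*Proof.* Let $w_\mu=e^{-u((y_\mu,J))}/\langle e^{-u((y_\mu,J))}\rangle$. Jensen's inequality and (4) give $\langle w_\mu^2\rangle\le e^{8L^2}$. The difference $\langle f\rangle_\mu-\langle f\rangle$ is the Gibbs covariance of $f$ and $w_\mu$. So for $\lambda\in\mathbf R^n$, by (4),
$$\Big|\sum_\mu\lambda_\mu(\langle f\rangle-\langle f\rangle_\mu)\Big|^2\le\langle|\nabla f|^2\rangle\,(K\lambda,\lambda),\qquad K_{\mu\nu}=(y_\mu,y_\nu)\langle u'_\mu u'_\nu w_\mu w_\nu\rangle.\tag{7}$$
Here $|K_{\mu\nu}|\le C|(y_\mu,y_\nu)|$. Since $E(y_\mu,y_\nu)^2\le4/N$ for $\mu\ne\nu$, we get $E\|K\|_2^2\le CN$.

Applied to linear $f$, (7) shows that the Gram matrix of the $d_\mu$ is at most $K$. Hence $|d_\mu|^2\le K_{\mu\mu}\le C$ and $\|D\|_2\le\|K\|_2$. For general $f$ it gives
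$$\sum_\mu(\langle f\rangle-\langle f\rangle_\mu)^2\le\|K\|\sup|\nabla f|^2,$$
and (6) follows from the Efron–Stein inequality.

For nonrandom $b\in B_N$, removing $y_\mu$ changes $|m-b|^2$ by $|d_\mu|^2-2(m-b,d_\mu)$. The squares of these changes add up to at most $CN(1+\|D\|)$. Therefore $\operatorname{Var}(|m-b|^2/N)\le C/\sqrt N$. Take $b=a$ and $b=0$, and apply (6) to $f=|J|^2/N$. ∎

The proof of the next lemma rests on a martingale covariance identity, in the spirit of Chatterjee [6].

**LEMMA 3.4.** – *Let $E'$ be the average over $y_1,\dots,y_n$. Then*
$$E_y\big|E'e^{it(y,m-a)}-e^{-q_Nt^2/2}\big|\le C_t\kappa^{1/4}.$$

*Proof.* Let $E_\mu$ be the conditional expectation given $y_1,\dots,y_\mu$. Then
$$Y:=m-a=\sum_\mu b_\mu,\qquad b_\mu=(E_\mu-E_{\mu-1})d_\mu,\qquad|b_\mu|\le C.$$
The vector $Y-d_\mu$ does not depend on $y_\mu$, and $b_\mu$ has zero mean in $y_\mu$. Hence
$$E'Yf(Y)=\sum_\mu E'b_\mu\big(f(Y)-f(Y-d_\mu)\big).\tag{8}$$

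*Matrix bounds.* Put $\tilde D=\sum b_\mu b_\mu^T$ and $\tau=\sum b_\mu d_\mu^T$. Let $A_\mu=d_\mu d_\mu^T$ and $\bar A=\sum E_\mu A_\mu$. A product of two positive matrices has nonnegative trace, so
$$E\|\bar A\|_2^2\le2\sum_{\mu\le\nu}E\operatorname{tr}\big((E_\mu A_\mu)A_\nu\big)\le2E\operatorname{tr}(\bar AD).$$
Thus $E\|\bar A\|_2^2\le4E\|D\|_2^2$. The same bound holds for $\bar A'=\sum E_{\mu-1}A_\mu$. Moreover, $\tilde D\le2\bar A+2\bar A'$ and
$$\|\tau\|_2^2=\sum_{\mu,\nu}(b_\mu,b_\nu)(d_\mu,d_\nu)\le\|\tilde D\|_2\|D\|_2 .$$
We conclude that
$$E\|\tilde D\|_2^2+E\|\tau\|_2^2\le CN.\tag{9}$$

*Smallness of the increments.* Put $X_\mu=(y,d_\mu)$ and $W=\sum X_\mu^4$. Both $E\sum X_\mu^2$ and $E\sum(y,b_\mu)^2$ are at most $C$.

Take independent unbiased signs $\varepsilon_\mu$ and put $A=\sum\varepsilon_\mu A_\mu$. The averages of $\|A\|_2^2$ and of $(\operatorname{tr}A)^2$ over the signs both equal $\sum|d_\mu|^4\le CN$. Khintchine's inequality and Lemma 3.1 give
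$$E\sqrt W\le\sqrt2\,E|(Ay,y)|\le C\sqrt\kappa .$$
Since $|X_\mu|\le C$, we also have $W\le C(Dy,y)\le C'+C\Delta$, where $\Delta=|(Dy,y)-N^{-1}\operatorname{tr}D|$. It follows that $W\le\sqrt{C'W}+C\Delta$. Lemmas 3.1 and 3.3 give $E\Delta\le C\sqrt\kappa$, and therefore $EW\le C\sqrt\kappa$.

*The differential equation.* Let $\mathsf e=e^{it(y,Y)}$ and $\varphi(t)=E'\mathsf e$. By (8),
$$\varphi'(t)=i\sum_\mu E'(y,b_\mu)\,\mathsf e\,(1-e^{-itX_\mu})=-tE'(\tau y,y)\mathsf e+\epsilon_1,$$
where
$$E_y|\epsilon_1|\le t^2E\sum_\mu|(y,b_\mu)|X_\mu^2\le Ct^2(EW)^{1/2}\le Ct^2\kappa^{1/4}.$$
By Lemma 3.1 and (9), we may replace $(\tau y,y)$ by $N^{-1}\operatorname{tr}\tau$ at mean cost $C|t|\sqrt\kappa$. Applying (8) to the functions $Y_j\mathsf e$ gives
$$E'|Y|^2\mathsf e=E'\mathsf e\operatorname{tr}\tau+\sum_\mu E'(b_\mu,Y-d_\mu)\,\mathsf e\,(1-e^{-itX_\mu}).$$
By Cauchy–Schwarz, the mean modulus of the last sum is at most $C|t|(NE\|\tilde D\|+N)^{1/2}\le C|t|N^{3/4}$. Finally, Lemma 3.3 lets us replace $|Y|^2/N$ by $q_N$.

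Altogether $E_y|\varphi'+q_Nt\varphi|\le C(1+t^2)\kappa^{1/4}$, and (5) applies. ∎

*End of the proof of Theorem 2.1.* The assertion about $(y,J-m)$ follows from Lemmas 3.2 and 3.3. In view of Lemma 3.4 and the bound $E(y,a)^2\le|a|^2/N$, it remains to prove that $\theta:=|a|^2/N\to0$.

We have $E(y,a)^2\le1$ and $|E(y,a)|\le\kappa$. Along a subsequence, $(y,a)$ therefore converges in law to a centered variable $\zeta$. By Lemma 3.4, the pair $((y,a),(y,m-a))$ converges to $(\zeta,\sqrt q\,g)$, with $g$ independent of $\zeta$.

The function $\psi_v(s)=\log Ee^{u(s+\sqrt vg)}$ is concave by Prékopa's theorem. With $u$ and $u'$ evaluated at $(y,J)$, uniform integrability gives
$$E\Big[(y,a)\frac{\langle u'e^u\rangle}{\langle e^u\rangle}\Big]\to E\,\zeta\,\psi_v'(\zeta+\sqrt q\,g)\le0.\tag{10}$$
The inequality holds because $\psi_v'$ is nonincreasing and $E\zeta=0$. Every sequence of admissible systems has a subsequence along which $q_N$, $v_N$ and the law of $(y,a)$ converge. So the left side of (10) is at most $o(1)$, uniformly over such systems.

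Now put $\chi=(a,J)_+/N$. The vector field $\chi a$, multiplied by the Gibbs density, has nonnegative flux out of $B_N$. The divergence theorem yields
$$N\langle\chi^2\rangle\le1+\sum_\mu(y_\mu,a)\langle\chi u'_\mu\rangle .$$
Jensen's inequality gives $E\langle\chi^2\rangle\ge\theta^2$, while (4) and (6) give $E\langle(\chi-\theta)^2\rangle\le C/\sqrt N$. Hence
$$\theta^2\le\frac\theta N\sum_\mu E(y_\mu,a)\langle u'_\mu\rangle+CN^{-1/4}.$$
In the $\mu$-th term replace $a$ by $E\langle J\rangle_\mu=a-Ed_\mu$, at cost $C/\sqrt N$. The term becomes the left side of (10) for the system without $y_\mu$, with $y=y_\mu$. Thus $\theta^2\le o(1)$. ∎

## 4. Proof of Theorem 2.2

The proof combines Maurey's sampling argument, as used in [13], with the Gaussian covering argument from the dual Sudakov inequality [14]. We need Šidák's inequality [24]: the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

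*Step 1: from sparse to general combinations.* Put $\rho_\mu=\max\{1,|x_\mu|\}$ and $s=\lfloor cN\rfloor\ge cN/2$. For nonzero $\lambda\in[0,\infty)^p$ write $M\lambda=\sum\lambda_\mu x_\mu$ and $\Lambda=\sum\rho_\mu\lambda_\mu$.

Let $\hat\lambda$ be the average of $s$ independent vectors, each equal to $\Lambda e_\mu/\rho_\mu$ with probability $\rho_\mu\lambda_\mu/\Lambda$. Here $e_\mu$ is the standard basis of $\mathbf R^p$. Then $E\hat\lambda=\lambda$ and $|M\hat\lambda|\ge c|\hat\lambda|$. Therefore
$$c^2|\lambda|^2\le E|M\hat\lambda|^2\le|M\lambda|^2+\Lambda^2/s.\tag{11}$$

*Step 2: approximate solutions are near exact ones.* Take $\mathbf k$ with $\sum(k_\mu-k)^2<\eta^2N$. We want a lower bound on $\Theta(\mathbf k)$, so we may assume $k_\mu\ge k$ for all $\mu$. Let $J\in\Omega:=\Omega((1+\delta)k+2\delta,\eta)$ and put
$$r_\mu=\big((1+\delta)k_\mu+2\delta\rho_\mu-(x_\mu,J)\big)_+ .$$
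The triangle inequality gives $|r|\le5\eta\sqrt N$.

Put $\varepsilon=10\eta/c$. We claim that some $w\in\varepsilon B_N$ satisfies $(x_\mu,w)\ge r_\mu-\delta\rho_\mu$ for all $\mu$. By the minimax theorem it suffices to check that
$$(\lambda,r)-\delta\Lambda\le\varepsilon\sqrt N|M\lambda|\qquad\text{for all }\lambda\ge0.$$
If the left side is positive, then $\Lambda\le5\eta\sqrt N|\lambda|/\delta$. For $\eta$ small in terms of $c$ and $\delta$, (11) then gives $|M\lambda|\ge c|\lambda|/2$. So $(\lambda,r)\le5\eta\sqrt N|\lambda|\le\varepsilon\sqrt N|M\lambda|$, which proves the claim. Consequently
$$(x_\mu,J+w)\ge(1+\delta)k_\mu+\delta\rho_\mu\qquad\text{for all }\mu.\tag{12}$$

*Step 3: comparison of volumes.* Let
$$K=\{z:\ |z_j|\le\delta/4\ \text{for all } j,\quad|(x_\mu,z)|\le\delta\rho_\mu/4\ \text{for all }\mu\},$$
and let $\gamma_\varepsilon=\mathcal N(0,\varepsilon I)$. Šidák's inequality gives $\gamma_\varepsilon(K)\ge\pi_\varepsilon^{3N}$, where $\pi_\varepsilon=\mathbf P(|g|\le\delta/(4\sqrt\varepsilon))$. Since $K$ is symmetric, Jensen's inequality gives $\gamma_\varepsilon(z+K)\ge e^{-\varepsilon N/2}\gamma_\varepsilon(K)$ for $z\in\varepsilon B_N$.

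A maximal family of disjoint sets $z_l+K$ with $z_l\in\varepsilon B_N$ therefore has at most $e^{\varepsilon N/2}\pi_\varepsilon^{-3N}$ members. By maximality, the sets $z_l+2K$ cover $\varepsilon B_N$, and in particular one of them contains $-w$. If $\varepsilon\le\delta/2$, then (12) shows that
$$\Omega\subset\bigcup_l(z_l+\Pi'),\qquad\Pi'=(1+\delta)\big(\Pi(\mathbf k)\cap B_N\big).$$
Comparing Gaussian densities, we get
$$\gamma(z_l+\Pi')\le e^{2\varepsilon N}(1+\delta)^N\gamma(\Pi(\mathbf k)\cap B_N).$$
Because $\mathbf k\ge0$, the radial projection of $\Pi(\mathbf k)\cap B_N$ onto $S_N$ stays in $\Pi(\mathbf k)$. Hence $\gamma(\Pi(\mathbf k)\cap B_N)\le\Theta(\mathbf k)$. It remains to take $\eta$ so small that $e^{5\varepsilon/2}\pi_\varepsilon^{-3}\le e^\delta$. ∎

## 5. Proof of Theorem 1.1

**LEMMA 5.1.** – *The function $G$ is continuous on $\{k\ge0,\ 0<\alpha<\alpha_c(k)\}$ and tends to $-\infty$ as $\alpha\uparrow\alpha_c(k)$. Moreover, $\liminf_{\alpha\to0}G(\alpha,1)/\alpha\ge\log H(1)$.*

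*Proof.* Let $\Phi(\alpha,k,q)$ be the bracket in (1). We use the bounds
$$-t_+^2/2-\log(1+t_+)-C\le\log H(t)\le-t_+^2/2.$$
The lower bound gives
$$\Phi\ge\frac{q-\alpha E(g\sqrt q+k)_+^2}{2(1-q)}+C\log(1-q)-C.$$
This tends to $+\infty$ as $q\to1$, locally uniformly in the stated domain. Continuity follows.

Since $E(g\sqrt q+k)_+^2\ge q/\alpha_c(k)$, the upper bound gives $\Phi(\alpha_c(k),k,q)\le\frac12\log(1-q)$ for every $q$. This proves the second assertion.

For the third, the last two terms of $\Phi$ add up to at least $q^2/(4(1-q))$, and the first is at least $-C\alpha/(1-q)$. For any fixed $q_0>0$ and small $\alpha$, we thus have $\Phi\ge0$ on $[q_0,1)$. On $[0,q_0]$ keep only the first term, and let $q_0\to0$. ∎

**LEMMA 5.2.** – *Conditions (Q) and (R) hold in case (a) of Corollary 1.3.*

*Proof.* For $\|A\|\le1$, the off-diagonal part of $(Ax,x)$ has mean zero and variance at most $2/N$. The sum $N^{-1}\sum A_{jj}(\xi_j^2-1)$ tends to $0$ in $L^1$, uniformly in $A$, by truncation. This gives (Q).

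For (R) we follow [13]. Let $z\in\mathbf R^p$ have i.i.d. coordinates distributed as $\xi_1$, and let $|\lambda|=1$. Symmetrization and Khintchine's inequality give $E|(\lambda,z)|\ge E|\xi_1|/\sqrt8=:2b$. By the Paley–Zygmund inequality, $\mathbf P(|(\lambda,z)|\ge b)\ge b^2$.

Consider the sets $\{z:|(\lambda,z)|\ge b\}$, where $\lambda$ has at most $cN$ nonzero coordinates. By Sauer's lemma and a count of supports, they cut out at most $e^{O(c\log(1/c))N}$ subsets from any $N$ points. For small $c$, the Vapnik–Chervonenkis inequality shows that, with probability tending to one, each of them contains at least $b^2N/2$ of $N$ independent copies of $z$. Applied to the rows of the matrix with columns $\sqrt Nx_\mu$, this gives $s_N(c)^2\ge b^4/2$. ∎

From now on assume (Q). Put $\bar x_\mu=x_\mu1_{\{|x_\mu|\le2\}}$. Since $E\big||x|^2-1\big|\le\omega_N$, we have $\mathbf P(|x|>2)\le\omega_N$ and $E|x|^21_{\{|x|>2\}}\le2\omega_N$. So the $\bar x_\mu$ are admissible with $\kappa_N=\max\{3\omega_N,\sqrt{\omega_N},1/N\}$. Also, in probability,
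$$n_0:=\#\{\mu:|x_\mu|>2\}=o(N),\qquad\sum_\mu(|x_\mu|-1)_+^2=o(N).\tag{13}$$
Let $Z(k,L)$ and $\langle\cdot\rangle$ be given by (3) with the vectors $\bar x_1,\dots,\bar x_p$. Let $F^+(k,L)$ and $F^-(k,L)$ be the upper and lower limits of $N^{-1}E\log Z(k,L)$.

*Step 1: $F^\pm$ do not depend on the law of $\xi$.* Adding an admissible vector $y$ changes $\log Z$ by $\log\langle e^{u((y,J))}\rangle$. By Jensen's inequality this lies between $-C(1+\langle|(y,J)|\rangle)$ and $0$, so it is bounded in $L^2$. The Efron–Stein inequality gives
$$\operatorname{Var}\log Z\le CN.\tag{14}$$
By Theorem 2.1, the mean change tends to $E\psi_v(\sqrt q\,g)$ along any subsequence on which $q_N\to q$ and $v_N\to v$. This limit does not involve the law of $y$. Exchanging one pattern for a normalized vector of independent signs thus changes $E\log Z$ by $o(1)$, uniformly over the intermediate systems. After $p$ exchanges the total change is $o(N)$.

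*Step 2: the volume is bounded by $Z$.* Let $\sum(k_\mu-k)^2<\eta^2N$, $J\in\Pi(\mathbf k)\cap S_N$ and $t\in[1-1/N,1]$. Then $(k-(x_\mu,tJ))_+\le k/N+|k-k_\mu|$. Since $h(s)\le s_+^2/2$, for large $N$ we get
$$\sum_\mu h(k-(\bar x_\mu,tJ))\le\eta^2N+k^2(1+n_0).$$
The shell $1-1/N\le|J|/\sqrt N\le1$ has Gaussian measure $e^{-o(N)}$. Hence, with an error tending to zero in probability,
$$N^{-1}\log\Theta^+_\eta(k)\le N^{-1}\log Z(k,L)+L\eta^2+o(1).\tag{15}$$
Apply this to independent signs and use (ST), (14) and Step 1. We obtain
$$F^-(k,L)\ge G(\alpha,k)\qquad\text{for all }L,\text{ if }\alpha<\alpha_c(k).\tag{16}$$
The case $k=0$ follows from $k>0$ by monotonicity and Lemma 5.1.

*Step 3: violations are small in mean square.* Let $\alpha<\alpha_c(k)$. The relative entropy of the Gibbs measure with respect to $\gamma$ is nonnegative, which means that
$$L\sum_\mu\langle h(k-(\bar x_\mu,J))\rangle\le-\log Z .$$
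By (16) and symmetry, $\limsup_NE\langle h(k-(\bar x_p,J))\rangle\le|G(\alpha,k)|/(\alpha L)$.

Consider $X=(x_p,J)$ under the measure $E\langle\cdot\rangle_p$. By Theorem 2.1, along subsequences it converges in law to $\mathcal N(0,q+v)$. Its second moment is $E\langle|J|^2\rangle_p/N\le1$, and this tends to $q+v$ because $|a|^2/N\to0$. Thus $X^2$ is uniformly integrable along these subsequences. For $f_T(s)=(k-s)^21_{\{k-s\ge T\}}$ we get
$$\limsup_NE\langle f_T(X)\rangle_p\le\epsilon(T):=\sup_{0\le s\le1}Ef_T(sg).$$
Here $\epsilon(T)$ does not depend on $L$ and tends to $0$ as $T\to\infty$.

Restoring the $p$-th pattern reweights $\langle\cdot\rangle_p$ by a nondecreasing function of $X$, which is constant if $|x_p|>2$. Since $f_T$ is nonincreasing, $\langle f_T(X)\rangle\le\langle f_T(X)\rangle_p$. For $T\ge1$,
$$(k-X)_+^2\le2T\,h(k-(\bar x_p,J))+T^21_{\{|x_p|>2\}}+f_T(X).$$
Letting $N$, then $L$, then $T$ tend to infinity, we find that $\lim_L\limsup_NE\langle(k-X)_+^2\rangle=0$.

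The Gibbs measure of a set is at most its Gaussian measure divided by $Z$. So Markov's inequality gives, for every $\eta>0$,
$$\lim_{L\to\infty}\limsup_N\mathbf P\big(\gamma(\Omega(k,\eta))<Z(k,L)/2\big)=0.\tag{17}$$
Together with (14) and (16), this shows that for all $\eta,\delta>0$
$$\mathbf P\big(\gamma(\Omega(k,\eta))\ge e^{N(G(\alpha,k)-\delta)}\big)\to1.\tag{18}$$

*Step 4: the limit $L\to\infty$.* We claim that
$$\lim_{L\to\infty}F^+(k,L)=\begin{cases}G(\alpha,k),&\alpha<\alpha_c(k),\\-\infty,&\alpha\ge\alpha_c(k).\end{cases}\tag{19}$$
By Step 1 we may work with independent signs.

Let first $k>0$ and $\alpha<\alpha_c(k)$. Since $\alpha_c\le2$, we have $p\le2N$ for large $N$. For small $\delta$ put $k_0=(k-2\delta)/(1+\delta)>0$. By Lemma 5.2, Theorem 2.2 and (17), for large $L$ the inequality $Z(k,L)\le2e^{2\delta N}\Theta(k_0)$ holds with probability at least $1/2$ for all large $N$. Then (ST) and (14) give $F^+(k,L)\le G(\alpha,k_0)+2\delta$. Let $\delta\to0$ and recall (16).

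Let now $k=0$ and $\alpha<2$. Choose $k_1>0$ with $\alpha<\alpha_c(k_1)$. By (ST), with probability tending to one there is $J_0\in\Pi(k_1)\cap S_N$. For $0<t<1$, the map $J\mapsto J'=(1-t)J+tJ_0$ sends $B_N$ into itself, and
$$|J'|^2\le|J|^2+tN,\qquad h(tk_1-(x_\mu,J'))\le h(-(x_\mu,J)).$$
Hence $Z(tk_1,L)\ge(1-t)^Ne^{-tN/2}Z(0,L)$. Apply the previous case and let $t\to0$.

For $\alpha\ge\alpha_c(k)$, discard patterns and use Lemma 5.1. This proves (19).

*Step 5: proof of (i).* The upper bound follows from (14), (15) and (19), on choosing first $L$ large and then $\eta$ small.

For the lower bound write $G=G(\alpha,k)$ and fix $\eta>0$ and $\delta\in(0,1)$. Choose $\varrho>0$ with $\varrho\sqrt e\le e^{G-2}$. Then $\gamma(\varrho B_N)\le(\varrho\sqrt e)^N\le e^{N(G-2)}$. Apply (18) with a small $\eta'$ and project $\Omega(k,\eta')\setminus\varrho B_N$ radially onto $S_N$. Note that $(k-ts)_+\le t(k-s)_+$ for $t\ge1$. So, with probability tending to one, the set
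$$\Big\{J\in S_N:\sum_\mu(k-(x_\mu,J))_+^2\le(\eta'/\varrho)^2N\Big\}$$
has measure at least $\frac12e^{N(G-\delta)}$.

To a point $J$ of this set attach the integers $l_\mu=\lfloor2(k-(x_\mu,J))_+/\eta\rfloor$. Then $J\in\Pi(\mathbf k)$ with $k_\mu=k-\eta(1+l_\mu)/2$, and
$$\sum l_\mu\le\sum l_\mu^2\le\big(2\eta'/(\eta\varrho)\big)^2N.$$
If $\eta'$ is small, there are at most $e^{\delta N}$ such integer vectors, and each gives $\sum(k_\mu-k)^2<\eta^2N$. Therefore $\Theta^+_\eta(k)\ge\frac12e^{N(G-2\delta)}$.

*Step 6: proof of (ii).* Assume (R). Let $\delta$ be so small that $k'=(1+\delta)k+2\delta$ satisfies $\alpha<\alpha_c(k')$. For $c\in(0,1)$ take $\eta$ from Theorem 2.2. By that theorem, (13) and (18),
$$\limsup_N\mathbf P\big(N^{-1}\log\Theta^-_\eta(k)<G(\alpha,k')-3\delta\big)\le\limsup_N\mathbf P(s_N(c)<c).$$
The same then holds for all smaller $\eta$. Let $c\to0$ and then $\delta\to0$. This gives the lower bound, and the upper bound follows from (i). Formula (2) follows from $\Theta_\eta^-\le\Theta\le\Theta_\eta^+$.

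Conversely, suppose that $s_N(c)<c$, with minimizer $\lambda$. Put $k_\mu=k+c\sqrt N\lambda_\mu$. A point $J\in\Pi(\mathbf k)\cap S_N$ would satisfy
$$c\sqrt N\le\sum\lambda_\mu k_\mu\le\Big(\sum\lambda_\mu x_\mu,J\Big)<c\sqrt N .$$
So $\Theta^-_{2c}(k)=0$ on this event, and (R) is necessary.

*Step 7: proof of (iii).* The first assertion follows from (14), (15) and (19).

For the second, choose $t>0$ such that $k'=(1-t)k-2t$ is positive and $\alpha>\alpha_c(k')$. Let $K$ be the set of $z$ with all $|z_j|\le1$ and all $|(\bar x_\mu,z)|\le2$. By Šidák's inequality, $\gamma(K)\ge\mathbf P(|g|\le1)^{N+p}$.

Suppose that $J_0\in\Pi(k)\cap S_N$. The set $(1-t)J_0+tK$ lies in $B_N$, and on it $(x_\mu,J)\ge k'$ whenever $|x_\mu|\le2$. Hence
$$Z(k',L)\ge t^Ne^{-N/2}\gamma(K)\,e^{-Lh(k')n_0}\ge e^{-C_0N-Lh(k')n_0},$$
with $C_0$ independent of $L$. By (13), (14) and (19), for large $L$ the probability of this inequality tends to zero. ∎

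## 6. Proofs of Theorem 1.2 and Corollary 1.3

*Proof of Theorem 1.2.* Condition (Q) passes from $\xi$ to $U\xi$, so one direction is Theorem 1.1(i).

For the other direction we first show that $|U\xi|^2/n\to1$ in probability. While doing so we write $\xi$ for $U\xi$ and $N$ for $n$. Either hypothesis of the theorem implies that $\mathbf P(N^{-1}\log\Theta_\eta^+(1)\ge G(\alpha,1)-\delta)\to1$ for all $\eta,\delta>0$.

Let $w_T(s)=\exp(-T\min\{1,(1-s)_+^2\})$ and
$$Z_j=\int\prod_{\mu\le j}w_T((x_\mu,J))\,d\sigma_N(J).$$
Then $Z_p\ge e^{-T\eta^2N}\Theta_\eta^+(1)$ and $Z_p\ge e^{-Tp}$. Therefore $\liminf N^{-1}E\log Z_p\ge G(\alpha,1)$.

The Gibbs measure $\nu_j$ corresponding to $Z_j$ has density at most $e^{Tp}$ with respect to $\sigma_N$. For $N\ge4$ the Ricci curvature of $S_N$ is at least $1/2$. By the transport inequality of [20], the squared quadratic Wasserstein distance from $\nu_j$ to $\sigma_N$ is then at most four times the relative entropy, hence at most $4Tp$.

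The vector $x_{j+1}$ is independent of $\nu_j$ and has covariance $I/N$. Using an optimal coupling, we get
$$E\Big|\int w_T((x_{j+1},J))\,d(\nu_j-\sigma_N)\Big|\le C_T\sqrt{p/N}.$$
Under $\sigma_N$, the variable $(x,J)$ has the law of $|x|J_1$, and $J_1$ tends to $g$ in the Wasserstein distance. Since $w_T\ge e^{-T}$, summing the increments $\log(Z_{j+1}/Z_j)$ gives
$$p^{-1}E\log Z_p\le E\log E_gw_T(|x|g)+C_T\sqrt\alpha+o(1).$$

Let $s$ be any subsequential limit in law of $|x|^2$. Then $Es\le1$. Let $\alpha\to0$, using Lemma 5.1, and then $T\to\infty$, using monotone convergence. We obtain
$$\log H(1)\le E\log H(s^{-1/2}),$$
where the integrand is $-\infty$ at $s=0$. The function $\log H$ is concave and strictly decreasing, and $s^{-1/2}$ is strictly convex and decreasing. So $\log H(s^{-1/2})$ is strictly concave and strictly increasing in $s$. Jensen's inequality forces $s=1$ almost surely, as claimed.

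Return to the original notation. The variables $|U\xi|^2/n$ are nonnegative with mean $1$, so they converge to $1$ in $L^1$ as well. Thus $E|(Px,x)-N^{-1}\operatorname{tr}P|\to0$ uniformly over orthogonal projections $P$ of rank at least $N/2$. Subtracting from the identity extends this to all ranks. Every symmetric $A$ with $\|A\|\le1$ is a convex combination of matrices $2P-I$, and (Q) follows. ∎

*Proof of Corollary 1.3.* Case (a) is Lemma 5.2.

(b) We use the following case of [10, Theorem 3.1]. Let $X_1,\dots,X_p\in\mathbf R^N$ be independent, with $N\le p=O(N)$. Suppose that their one-dimensional marginals have uniformly bounded moments of order $\beta>4$, and that $\max_\mu\big||X_\mu|^2/N-1\big|\to0$ in probability. Then for some $c>0$, with probability tending to one, $|\sum\lambda_\mu X_\mu|^2\ge N|\lambda|^2/2$ for all $\lambda$ with at most $cN$ nonzero coordinates.

Apply this to $X_\mu=\sqrt N\,|x_\mu|^{-1}x_\mu1_{\{|x_\mu|\ge c_0\}}$, adding independent copies if $p<N$. With probability tending to one no indicator vanishes, and $s_N(c)\ge c_0/\sqrt2$.

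(c) The sixth moments of the marginals are bounded by Borell's lemma. By [11], a centered isotropic log-concave vector $X\in\mathbf R^n$ satisfies
$$\mathbf P\big(\big||X|-\sqrt n\big|\ge t\sqrt n\big)\le Ce^{-c\sqrt n\min\{t^3,t\}}.$$
Applied to $\xi$, this gives the last hypothesis of (b). Applied to the vectors $U\xi$, it gives (Q) by the last paragraph of the preceding proof; see also [21].

(d) Moments of order at most six are those of independent signs. So $E(\xi,\theta)^6\le15$ for $|\theta|=1$, and $\operatorname{Var}(Ax,x)\le2/N$ for $\|A\|\le1$. Since $|x|=1$, case (b) applies.

(e) Here $|x|=1$, and hypercontractivity gives $E(\xi,\theta)^6\le5^{3d}$. Let $P_j$ project onto the coordinates whose product contains the $j$-th sign. Then $|P_jx|^2=d/n$ and $\sum_jP_j=dI$. Let $A$ be symmetric with $\|A\|\le1$. Flipping the $j$-th sign replaces $x$ by $x-2P_jx$, and changes $(Ax,x)$ by at most $4|P_jx|(|P_jAx|+|P_jx|)$. The Efron–Stein inequality gives $\operatorname{Var}(Ax,x)\le64d^2/n$, so case (b) applies.

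For the counterexample we use the construction from BCH codes [1]. Let $N=2^l$ with $l\ge3$, and index the coordinates by the field $\mathbf F_N$. Put
$$\xi_t=(-1)^{b+\operatorname{Tr}(a_1t+a_2t^3)},$$
with $b\in\mathbf F_2$ and $a_1,a_2\in\mathbf F_N$ independent and uniform.

Any five of the vectors $(1,t,t^3)$ are linearly independent over $\mathbf F_2$. Indeed, a relation must have exactly four terms. It then gives $t_1+t_2=t_3+t_4\ne0$ and $t_1^3+t_2^3=t_3^3+t_4^3$, whence $t_1t_2=t_3t_4$. This forces $\{t_1,t_2\}=\{t_3,t_4\}$, a contradiction. So the $\xi_t$ are 5-wise independent unbiased signs. In particular (Q) holds, $|x|=1$, and $E(\xi,\theta)^4\le3$ for $|\theta|=1$.

Two given patterns have equal $(a_1,a_2)$ and different $b$ with probability $1/(2N^2)$. These events are pairwise independent, and their expected number tends to $\alpha^2/4$. By the second moment inequality, with probability at least $\alpha^2/(4+\alpha^2)-o(1)$ there is a pair with $x_\mu=-x_\nu$. On this event $\Theta(k)=0$ for every $k\ge0$, so (2) fails. ∎
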